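\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Bounds for Refuting Copositivity]
{Upper and Lower Bounds for Refuting Copositivity by the Complete Semidefinite Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 15B48, 90C22, 90C23}
\keywords{copositivity, tensor, semidefinite relaxation, random objective, lower bound}

\begin{abstract}
The semidefinite algorithm of Nie, Yang and Zhang refutes the copositivity of a symmetric tensor by minimizing a random polynomial over a moment relaxation and evaluating the tensor at the first moments. We estimate the relaxation order at which it stops, in exact arithmetic, for tensors at relative distance at least $\eps$ from the copositive cone. For a fixed tensor order, a fixed dimension and a Gaussian objective, the probability of going beyond relaxation order $N$ is $O(\log^7N/(\eps N))$. No regularity of the tensor is assumed. The exponent of $1/\eps$ cannot be lowered independently of the dimension: for every tensor order $m\ge4$ and every $\theta<1$, there is a fixed dimension in which some such tensors need relaxation order $\eps^{-\theta}$ with probability close to one. For an explicit family of $5\times5$ matrices and an open set of objectives, the order needed is $\Omega(\eps^{-1/4})$.
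\end{abstract}

\maketitle

\section{Introduction}

\subsection{Copositive matrices and tensors}

Let $\mathtt{S}^m(\re^n)$ be the space of real symmetric tensors of order $m\ge2$ and dimension $n$. We identify a tensor $\mA$ with its form
\[
\mA(x)=\sum_{i_1,\ldots,i_m}\mA_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m}.
\]
It is \emph{copositive} if this form is nonnegative on $\re^n_+$ \cite{Qi}. Matrices are the case $m=2$, for which the decision problem is already co-NP-complete \cite{MK}. With $e$ the all-ones vector, put
\[
\Dt=\{x\ge0:\ e^Tx=1\},\qquad v^*=\min_{\Dt}\mA,\qquad \|\mA\|=\max_{\Dt}|\mA|.
\]
If $\mA$ is not copositive, we call $-v^*/\|\mA\|\in(0,1]$ its \emph{margin}. Since $\mA-v^*(e^Tx)^m$ is copositive, the margin is the relative distance from $\mA$ to the copositive cone.

Nie, Yang and Zhang \cite{NYZ} gave an algorithm that decides copositivity by solving finitely many semidefinite programs. It has two parts. The first computes lower bounds $v_k\le v^*$ from Lasserre's relaxations \cite{Las}, strengthened by the multiplier expressions of \cite{Nie}. These bounds equal $v^*$ for large $k$. The second part looks for a refuting point. It minimizes a generic polynomial $\xi$ over the $k$th relaxation of $\{x\in\Dt:\mA(x)\le v_k\}$, and tests whether $\mA$ is negative at the vector of first moments. Huang and Xie \cite{HX} extended the method to copositivity over the semidefinite cone.

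\subsection{Convergence of first moments}

The second part is justified in \cite{NYZ} by the convergence of first moments to a unique minimizer \cite{Swg}. That argument gives no estimate of the relaxation order. Rates for the convergence of moments were obtained by Baldi and Mourrain \cite{BM} and, for optimal moments, by Schlosser \cite{Sch}. They involve {\L}ojasiewicz exponents and constants attached to the problem.

For optimal values, sharp rates were recently announced in \cite{Rates}: the error is $O(k^{-2}\log^4k)$ for every archimedean system and $O(k^{-4})$ on the simplex. Lower bounds go back to Stengle \cite{Ste}. We refer to \cite{HS} for sharp univariate examples and for families with arbitrarily slow finite convergence.

These results do not determine how long a refutation takes. Their constants depend on the constraints, and here the input tensor is one of the constraints. Moreover, an accurate value does not prevent an optimizer from mixing distant points, and $\mA$ may be positive at their mean.

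\subsection{Contributions}

Let $k^*(\mA,\xi)$ be the relaxation order at which the algorithm stops when all semidefinite programs are solved exactly. We prove three results.

\begin{itemize}
\item If $\mA$ has margin $\eps$ and $\xi$ has independent standard normal coefficients, then
\[
\Prob\big(k^*(\mA,\xi)>N\big)\le C_{m,n}\,\frac{\log^7N}{\eps N}\qquad(N\ge2).
\]
Thus, for fixed $m$ and $n$, order $1/\eps$ suffices up to logarithms. Nothing is assumed about the minimizers or about the order at which $v_k$ reaches $v^*$ (Theorem~\ref{thm:upper}).

\item For every $m\ge4$, the exponent one is the best exponent valid in all dimensions. Given $\theta<1$ and $\gamma>0$, there is a fixed $n$ such that, for all small $\eps$, some tensor of margin at least $\eps$ has $k^*>\eps^{-\theta}$ with probability at least $1-\gamma$. For these tensors $v_k=v^*$ from the first relaxation on, so the delay comes entirely from the search for a point (Theorem~\ref{thm:tensor}).

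\item For the $5\times5$ matrices of the forms
\[
x_1x_2+(x_1-x_2+x_3-x_4)^2-\eps(x_1+\cdots+x_5)^2,
\]
and every $\xi$ in a nonempty open set, $k^*\ge c(\xi)\,\eps^{-1/4}$. Hence the number of iterations can be exponential in the bit length of a $5\times5$ matrix (Theorem~\ref{thm:matrix}).
\end{itemize}

We know of no earlier bound on $k^*$ in terms of the margin. The upper bound uses two familiar tools: reweighting of pseudo-moments by squares \cite{BKS,BRS}, and isolation of optimizers by a random objective \cite{BV,MVV}. The lower bounds use extremal properties of univariate polynomials, as in \cite{HS,Ste}. The new construction is a tensor for which every optimizer, over a long range of orders $k$, puts mass of roughly $1/k$ or more on a second component of the set of minimizers.

Section~2 states the algorithm and collects facts about moment functionals. The upper bound is proved in Section~3 and the lower bounds in Section~4. Section~5 discusses what remains open.

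\section{Preliminaries}

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For vectors, $\|\cdot\|$ is the Euclidean norm. In Sections~2 and~3, the letter $C$ denotes positive constants that depend only on $m$ and $n$.

A \emph{functional of order $k$} is a linear map $L$ from the polynomials of degree at most $2k$ to $\re$, with $L(1)=1$ and $L(q^2)\ge0$ for $\deg q\le k$. It \emph{satisfies} $g\ge0$ if $L(gq^2)\ge0$ whenever $\deg(gq^2)\le2k$. It satisfies $g=0$ if $L(gp)=0$ whenever $\deg(gp)\le2k$. We read the localizing conditions of \cite{NYZ} in this standard way. In particular, a constraint of degree above $2k$ is void. Put $p_i=\partial\mA/\partial x_i-m\mA$, and define
\begin{align*}
\mc B_k&=\{L\text{ of order }k:\ L\text{ satisfies }1-\|x\|^2\ge0\},\\
\mc M_k&=\{L\in\mc B_k:\ L\text{ satisfies }e^Tx-1=0\text{ and all }x_i\ge0\},\\
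\mc K_k&=\{L\in\mc M_k:\ L\text{ satisfies all }x_ip_i=0\text{ and }p_i\ge0\},\\
\mc F_k(c)&=\{L\in\mc M_k:\ L\text{ satisfies }c-\mA\ge0\}.
\end{align*}
The \emph{mean} of $L$ is $L(x)=(L(x_1),\ldots,L(x_n))$. It lies in $\Dt$ if $L\in\mc M_k$.

\begin{alg}[{\cite[Algorithm~3.1]{NYZ}}]\label{alg}
The input is $\mA\in\mathtt S^m(\re^n)$.
\begin{itemize}
\item[Step 0:] Choose a polynomial $\xi$ of degree at most $m$, and set $k=\lceil m/2\rceil$.
\item[Step 1:] Compute $v_k=\min\{L(\mA):L\in\mc K_k\}$. If $v_k\ge0$, report copositivity and stop.
\item[Step 2:] If $\mc F_k(v_k)$ is empty, increase $k$ by one and return to Step~1. Otherwise find a minimizer $L$ of $L(\xi)$ on $\mc F_k(v_k)$.
\item[Step 3:] If $u=L(x)$ has $\mA(u)<0$, output $u$ and stop. Otherwise increase $k$ by one and return to Step~1.
\end{itemize}
\end{alg}

Evaluation at a minimizer of $\mA$ on $\Dt$ belongs to $\mc K_k$, so $v_k\le v^*$. By \cite[Theorem~3.2]{NYZ}, $v_k=v^*$ for all large $k$. We call $\xi$ \emph{Gaussian} if its coefficients are independent standard normal variables. The point $u$ is then almost surely unique, because the optimal value in Step~2 is concave in $\xi$ and hence differentiable almost everywhere. Our bounds hold for any choice among optimizers.

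We use the solution of the truncated moment problem on an interval \cite{KN}. A linear functional on univariate polynomials of degree at most $2l+1$ is given by a positive measure on $[a,b]$ if it is nonnegative on $(t-a)\phi^2$ and $(b-t)\phi^2$ for $\deg\phi\le l$. We also use Jackson's theorem \cite{DL}: a $1$-Lipschitz function on $[-1,1]$, or on the circle, is within $O(1/l)$ of an algebraic, respectively trigonometric, polynomial of degree $l$.

\begin{lemma}\label{lem:basic}
Let $L\in\mc B_k$.
\begin{itemize}
\item[(i)] If $\deg(q^2p)\le2k$, then $|L(q^2p)|\le\|p\|_1L(q^2)$.
\item[(ii)] If $\deg q\le k$ and $L(q^2)=0$, then $L$ satisfies $q=0$.
\item[(iii)] If $\deg q<k$ and $L(q^2)>0$, then $L_q(p):=L(q^2p)/L(q^2)$ is a functional of order $k-\deg q$. It satisfies every constraint that $L$ satisfies.
\item[(iv)] For each $i$ there is a probability measure $\mu_i$ on $[-1,1]$ such that $L(\phi(x_i))=\int\phi\,d\mu_i$ for $\deg\phi\le2k-1$. If $L$ satisfies $x_i\ge0$, it can be chosen on $[0,1]$.
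\end{itemize}
\end{lemma}

\begin{proof}
The ball constraint and induction give $L(q^2x^{2\alpha})\le L(q^2)$ for $|\alpha|\le k-\deg q$. The Cauchy--Schwarz inequality then gives (i). For (ii), write a monomial $p$ with $\deg(qp)\le2k$ as $p'p''$, where $\deg(qp')\le k$ and $\deg p''\le k$. Then $L(qp)^2\le L(q^2p'^2)L(p''^2)=0$ by (i). Item (iii) follows from the definitions. For (iv), note that $L$ satisfies $1\pm x_i\ge0$, since
\begin{equation}\label{eq:lin}
2(1\pm x_i)=(1\pm x_i)^2+\sum_{j\ne i}x_j^2+(1-\|x\|^2),
\end{equation}
and apply the moment theorem above.
\end{proof}

By (i), all the sets defined above are compact. Any measure as in (iv) is called a \emph{marginal} of $x_i$. The next lemma is a variant of the polynomial kernel method (see \cite{FF}) that also keeps track of the marginals.

\begin{lemma}\label{lem:round}
Let $k\ge\max(2,m/2)$, and let $L\in\mc B_k$ have marginals $\mu_i$. There is a probability measure $\nu$ on the unit ball such that
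\[
\Big|L(p)-\int p\,d\nu\Big|\le C\|p\|_1\frac{\log k}{k},\qquad
\int\psi(x_i)\,d\nu\le\int\psi\,d\mu_i+\frac Ck
\]
for all $p$ of degree at most $m$, all $i$, and all convex $1$-Lipschitz $\psi$ on $[-1,1]$. If $L\in\mc M_k$, then $\nu$ is supported in $\Dt$.
\end{lemma}

\begin{proof}
For bounded $k$, take the point mass at $L(x)$. Let $k$ be large, and put $D=\lceil4\log_2k\rceil$ and $r=\lfloor k/(4nD)\rfloor$. Let $\alpha_0(t)=(2+t)/4$. Let $\alpha$ and $\beta$ be the squares of the degree $D$ Taylor polynomials at $0$ of $\sqrt{\alpha_0}$ and $\sqrt{1-\alpha_0}$. The $j$th Taylor coefficients are at most $2^{-j}$ in absolute value. So $\alpha$ and $\beta$ are within $Ck^{-4}$ of $\alpha_0$ and $1-\alpha_0$ in the norm $\|\cdot\|_1$. For $J\in\{0,\ldots,r\}^n$, put
\[
Q_J=\prod_{i=1}^n\binom{r}{J_i}\alpha(x_i)^{J_i}\beta(x_i)^{r-J_i},\qquad c_J=\frac{4J}{r}-2e.
\]
Each $Q_J$ is a square of degree at most $k/2$. With $\gamma=\alpha+\beta$, the sum $S=\sum_JQ_J=\prod_i\gamma(x_i)^r$ has $\|S-1\|_1\le Ck^{-3}$. The binomial identity
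\[
\sum_{j=0}^r\binom rj\alpha^j\beta^{r-j}\Big(\frac jr-\alpha_0\Big)^2
=\gamma^{r-2}\Big((\alpha-\alpha_0\gamma)^2+\frac{\alpha\beta}{r}\Big)
\]
shows that $\sum_JQ_J\|x-c_J\|^2$ has $\|\cdot\|_1$-norm at most $C/r$.

Let $w_J=L(Q_J)$. By Lemma~\ref{lem:basic}(i), indices with $w_J=0$ can be ignored. For the others, let $L_J=L(Q_J\,\cdot)/w_J$ and $z_J=L_J(x)$. Define $\nu$ by putting mass $w_J/L(S)$ at $z_J$. Its support is as claimed, by Lemma~\ref{lem:basic}(iii). Since $z_J$ is the mean of $L_J$,
\[
\sum_Jw_JL_J(\|x-z_J\|^2)\le\sum_Jw_JL_J(\|x-c_J\|^2)\le C/r.
\]
With $y=x-z_J$, write $p=p(z_J)+\nabla p(z_J)^Ty+\sum_{i,j}y_iy_jh_{ij}$, where $\deg h_{ij}\le m-2$ and $\|h_{ij}\|_1\le C\|p\|_1$. The identity $4y_iy_j=(y_i+y_j)^2-(y_i-y_j)^2$ and Lemma~\ref{lem:basic}(i) give
\[
|L_J(p)-p(z_J)|\le C\|p\|_1L_J(\|x-z_J\|^2).
\]
Summing with weights $w_J$ proves the first estimate, because $|L(Sp)-L(p)|\le Ck^{-3}\|p\|_1$.

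For the second, assume $\psi(0)=0$. Choose $\phi$ of degree at most $k/2$ with $\psi\le\phi\le\psi+C/k$ on $[-1,1]$. Jensen's inequality for a marginal of $L_J$ gives $\psi((z_J)_i)\le L_J(\phi(x_i))$. Hence
\[
L(S)\int\psi(x_i)\,d\nu\le L(S\phi(x_i))
\le\int\phi\,d\mu_i+\|S-1\|_1\Big(\int\phi^2d\mu_i\Big)^{1/2},
\]
and the estimate follows.
\end{proof}

\section{An upper bound for all tensors}

We need three lemmas. The first deals with the dependence of Step~2 on $v_k$. It finds a long range of orders in which the feasible sets are nonempty and nested.

\begin{lemma}\label{lem:plateau}
For every $\mA$ and every integer $N\ge C$, there are $c\le v^*$ and a set $I\subseteq[N/2,N]$ of at least $N/C$ consecutive integers such that $v_k=c$ and $\mc F_k(c)\ne\emptyset$ for all $k\in I$.
\end{lemma}

\begin{proof}
Let $V\subseteq\mathbb C^n$ be defined by $e^Tx=1$ and $x_ip_i=0$ for all $i$. A point of $V$ with support $S$ is a critical point of $\mA$ on the affine space $\{e^Tx=1,\ x_i=0\ (i\notin S)\}$. A polynomial has finitely many critical values, so $\mA$ is constant on each irreducible component of $V$. By B\'ezout's inequality, $\mA(V)$ has at most $(m+1)^n$ elements. Let $P$ be the monic polynomial with these elements as simple roots. It is real, and $P(v^*)=0$.

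By the effective Nullstellensatz \cite{Kol}, some power $P(\mA)^E$ is a polynomial combination of the equations of $V$, with $E$ and all degrees bounded in terms of $m,n$. Take $E$ to be a power of two. For $k\ge C$ and $L\in\mc K_k$ we get $L(P(\mA)^{2E})=0$. Repeated use of the Cauchy--Schwarz inequality gives $L(P(\mA)^2)=0$. So $L$ satisfies $P(\mA)=0$, by Lemma~\ref{lem:basic}(ii).

For $j\ge m$, let $\gamma_j$ be the least real root $c$ of $P$ such that some member of $\mc K_j$ satisfies $\mA-c=0$. The root $v^*$ qualifies. The sequence $\gamma_j$ is nondecreasing, and $v_j\le\gamma_j\le v^*$.

Let $k\ge C$ and let $L\in\mc K_k$ attain $v_k$. The map $\phi\mapsto L(\phi(\mA))$ induces a functional on $\re[t]/(P)$ that is nonnegative on squares. This algebra is a product of copies of $\re$ and $\mathbb C$. Hence the functional is a convex combination of evaluations at real roots of $P$. Some root $c\le v_k$ has positive weight. Put $q=P(\mA)/(\mA-c)$ and $B=m(m+1)^n$. Then $L(q^2)>0$, and $L_q$ restricts to a member of $\mc K_{k-B}$ that satisfies $\mA-c=0$. Therefore
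\[
\gamma_{k-B}\le v_k\le\gamma_k.
\]
The sequence $\gamma_j$ has a constant value $c$ on at least $N/(2(m+1)^n)$ consecutive integers in $[N/2,N]$. Delete the first $B$ of them to obtain $I$. For $k\in I$ we have $v_k=c$, and the functional in the definition of $\gamma_k$ lies in $\mc F_k(c)$.
\end{proof}

Taylor's formula bounds $\mA(u)-v^*$ by the variance of $L$. The second lemma replaces the variance by a third moment. This gain is what leads to the exponent one.

\begin{lemma}\label{lem:third}
Let $\|\mA\|=1$, $c\le v^*$ and $k\ge m$. If $L\in\mc F_k(c)$ has mean $u$ and marginals $\mu_i$ on $[0,1]$, then
\[
\mA(u)-v^*\le C\sum_{i=1}^n\int|\sqrt t-\sqrt{u_i}|^3\,d\mu_i(t)+C\frac{\log k}{k}.
\]
\end{lemma}

\begin{proof}
The form $F=\mA-v^*(e^Tx)^m$ is copositive, $\|F\|_1\le C$, and $L(F)\le0$. Put $\psi_i(t)=|t-u_i|^3/(t+u_i)^{3/2}$, with $0/0=0$. We claim that
\begin{equation}\label{eq:third}
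F(u)+\nabla F(u)^T(x-u)-2F(x)\le C\sum_i\psi_i(x_i)\qquad(x\in\Dt).
\end{equation}
Let $y=x-u$ and $d=\max_i\psi_i(x_i)^{1/3}$, so that $\|y\|\le Cd$. Obtain $y'$ from $y$ by setting to zero the entries with $|y_i|>x_i$. For such an entry $x_i+u_i<3|y_i|$, and so $|y_i|\le3d^2$. Thus $\|y-y'\|\le Cd^2$. Since $x\pm y'\ge0$,
\begin{align*}
0\le F(x+y')+F(x-y')&\le2F(x)+y'^T\nabla^2F(x)y'+Cd^3\\
&\le2F(x)+y^T\nabla^2F(u)y+Cd^3.
\end{align*}
Combining this with $F(x)\ge F(u)+\nabla F(u)^Ty+\frac12y^T\nabla^2F(u)y-Cd^3$ gives \eqref{eq:third}.

On $[0,1]$, the function $(t-u_i)^2/(t+u_i)$ is convex and $3$-Lipschitz, with values in $[0,1]$. So $\psi_i$ is convex and $5$-Lipschitz. Extend it to $[-1,0]$ by its tangent at $0$. The value of $L$ on the left side of \eqref{eq:third} is at least $F(u)$. Integrate \eqref{eq:third} against the measure of Lemma~\ref{lem:round}, and use $\psi_i(t)\le2^{3/2}|\sqrt t-\sqrt{u_i}|^3$ on $[0,1]$.
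\end{proof}

The third lemma is an isolation argument in the manner of \cite{BV,MVV}.

\begin{lemma}\label{lem:isolate}
Let $\mc F\subseteq\mc M_j$ be a fixed nonempty compact set, where $j\ge m$, and let $\xi$ be Gaussian. Fix $i$, $d\in(0,1]$ and $\sigma>0$. Consider the event that there are $L_-,L_+\in\mc F$ with
\[
L_\pm(\xi)\le\min_{L\in\mc F}L(\xi)+\sigma,\qquad\sqrt{L_+(x_i)}-\sqrt{L_-(x_i)}\ge d.
\]
Its probability is at most $C\sigma d^{-2}\log(2/d)$.
\end{lemma}

\begin{proof}
Put $s_l=(ld/2)^2$. On this event, $L_-(x_i)\le s_l<s_{l+1}\le L_+(x_i)$ for some integer $0\le l\le2/d$. Then
\[
\min\{L(\xi):L\in\mc F,\ L(x_i)\ge s_{l+1}\}-\min\{L(\xi):L\in\mc F,\ L(x_i)\le s_l\}
\]
lies in $[-\sigma,\sigma]$. As a function of the coefficient of $x_i$ in $\xi$, this difference increases with slope at least $s_{l+1}-s_l=(2l+1)d^2/4$. Conditionally on the other coefficients, it lies in $[-\sigma,\sigma]$ with probability at most $8\sigma/((2l+1)d^2)$. Sum over $l$.
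\end{proof}

We now combine the lemmas. The optimal values in Step~2 are bounded and increase with $k$, so at most orders they move slowly. At such an order, reweighting an optimizer produces almost optimal functionals. If the optimizer is spread out, two of them are far apart, which is unlikely.

\begin{theorem}\label{thm:upper}
Let $\mA\in\mathtt S^m(\re^n)$ be non-copositive with margin $\eps$, and let $\xi$ be Gaussian. There is a constant $C$, depending only on $m$ and $n$, such that for all integers $N\ge2$
\[
\Prob\big(k^*(\mA,\xi)>N\big)\le C\,\frac{\log^7N}{\eps N}.
\]
\end{theorem}

\begin{proof}
Scale $\mA$ so that $\|\mA\|=1$, and put $\Lambda=\log N$. We may assume that $N$ is large and $\eps N\ge\Lambda^7$. Take $I$ and $c$ from Lemma~\ref{lem:plateau}. They do not depend on $\xi$. Let $\mc D$ be the set of powers of two in $[N^{-1/3},1]$. For $d\in\mc D$, put $r_d=\lceil C_1\Lambda^2/d\rceil$, with $C_1$ to be fixed below. Then $|\mc D|\le C\Lambda$ and $r_d=o(N)$. Outside an event of probability at most $C/N$ we have $\|\xi\|_1\le\Lambda$, and we assume this.

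For $m\le j\le\max I$, let $h_j=\min\{L(\xi):L\in\mc F_j(c)\}$. These numbers are nondecreasing and lie in $[-\Lambda,\Lambda]$. So $\sum_{k\in I}(h_k-h_{k-r_d})\le2r_d\Lambda$. For a suitable constant $C_2$, at least half of the orders $k\in I$ therefore satisfy
\begin{equation}\label{eq:slow}
h_k-h_{k-r_d}\le C_2r_d\Lambda^2/N\qquad\text{for all }d\in\mc D.
\end{equation}
Fix such a $k$. Suppose that the optimizer $L$ of Step~2 has a mean $u$ with $\mA(u)\ge0$.

First, we show that a marginal of $L$ is spread out. By Lemma~\ref{lem:third}, there is an $i$ such that $Z=\sqrt t$, with $t$ distributed as $\mu_i$, has $\mathbb E|Z-\sqrt{u_i}|^3\ge\eps/C$. Let $z_0$ be a median of $Z$. Since $\sqrt{u_i}=\|Z\|_{L^2}$, we have $|\sqrt{u_i}-z_0|\le\|Z-z_0\|_{L^3}$. Hence
\[
\eps/C\le\mathbb E|Z-z_0|^3\le\frac8N+\sum_{d\in\mc D}8d^3\,\mu_i(|Z-z_0|\ge d).
\]
It follows that there are $d\in\mc D$ and $a\in\{z_0-d,z_0\}$ with
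\[
\mu_i(Z\le a)\ge w,\qquad\mu_i(Z\ge a+d)\ge w,\qquad w:=\frac{\eps}{C_3\Lambda d^3}\ge\frac1N.
\]

Second, we separate these two parts. There is a polynomial $q_+$ of degree at most $C\Lambda/d$ that maps $[0,1]$ into $[0,1]$ and satisfies, on $[0,1]$,
\[
q_+(t)\ge\tfrac12\ \text{ if }\sqrt t\ge a+d,\qquad q_+(t)\le N^{-2}\ \text{ if }\sqrt t\le a+\tfrac34d.
\]
Indeed, substitute $t=\sin^2(\vartheta/2)$ and apply Jackson's theorem to an even, $O(1/d)$-Lipschitz function of $\vartheta$. This gives a polynomial in $t$ of degree $O(1/d)$ with values in $[0,1]$, which is at least $3/4$ on the first set and at most $1/4$ on the second. Compose it with $s\mapsto\sum_{j>l/2}\binom ljs^j(1-s)^{l-j}$ for a suitable $l=O(\Lambda)$. In the same way we get $q_-$, which is at least $1/2$ if $\sqrt t\le a$ and at most $N^{-2}$ if $\sqrt t\ge a+d/4$.

Let $L_\pm$ be the reweighting $L_q$ for $q=q_\pm(x_i)$. In both cases $L(q^2)\ge w/4$. So
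\[
L_+(x_i)\ge(a+\tfrac34d)^2-4N^{-3},\qquad L_-(x_i)\le(a+\tfrac14d)^2+4N^{-3},
\]
and therefore
\begin{equation}\label{eq:apart}
\sqrt{L_+(x_i)}-\sqrt{L_-(x_i)}\ge d/4.
\end{equation}

Third, we show that $L_\pm$ are almost optimal. Let $s=\lceil\log_2N\rceil$ and $r=r_d$, and fix $C_1$ so that $s\deg q\le r$. Then $L_\pm$ restrict to members of $\mc F_{k-r}(c)$. Put $g=\xi-h_{k-r}$. By Lemma~\ref{lem:basic}(i) and (iii), $L(gp^2)\ge0$ whenever $\deg p\le r$. The univariate polynomial $4+4^{1-s}q^{2s}-q^2$ is nonnegative on $\re$. So it is a sum of squares of polynomials of degree at most $r$. Using Lemma~\ref{lem:basic}(i), the bound $L(q^{2s})\le1$ and \eqref{eq:slow}, we get
\[
L(gq^2)\le4L(g)+4^{1-s}L(gq^{2s})\le4(h_k-h_{k-r})+\frac{8\Lambda}{N^2}\le\frac{C\Lambda^4}{dN}.
\]
Division by $L(q^2)\ge w/4$ yields
\begin{equation}\label{eq:near}
L_\pm(\xi)\le h_{k-r_d}+\frac{C\Lambda^5d^2}{\eps N}.
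\end{equation}

Let $E_k$ be the event that, for some $i$ and some $d\in\mc D$, the set $\mc F_{k-r_d}(c)$ contains $L_\pm$ with \eqref{eq:apart} and \eqref{eq:near}. Lemma~\ref{lem:isolate} gives $\Prob(E_k)\le C\Lambda^7/(\eps N)$. We have shown that if $k^*>N$ and $\|\xi\|_1\le\Lambda$, then $E_k$ occurs for at least half of the orders $k\in I$. Markov's inequality completes the proof.
\end{proof}

\section{Lower bounds}

\subsection{Matrices of dimension five}

On $\re^5$, let
\[
l(x)=x_1-x_2+x_3-x_4,\qquad F(x)=x_1x_2+l(x)^2.
\]
Let $A_\eps$ be the matrix of the form $F-\eps(e^Tx)^2$, for $0<\eps<1$. We have $0\le F\le1$ on $\Dt$, and $F$ vanishes at the fifth unit vector $e_5$. So $v^*=-\eps$, and the margin is at least $\eps$.

\begin{theorem}\label{thm:matrix}
There is a nonempty open set of quadratic polynomials $\xi$, for each of which there is $c(\xi)>0$ such that $k^*(A_\eps,\xi)\ge c(\xi)\,\eps^{-1/4}$ for all $0<\eps<1$.
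\end{theorem}

\begin{proof}
The form $F$ vanishes on the three lines through $e_5$ with directions
\[
d_0=\tfrac12(e_3+e_4)-e_5,\qquad d_1=\tfrac12(e_1+e_4)-e_5,\qquad d_2=\tfrac12(e_2+e_3)-e_5.
\]
Put $d=d_1+d_2-d_0=\frac12(e_1+e_2)-e_5$. We take any $\xi$ with positive definite Hessian whose gradient $g=\nabla\xi(e_5)$ has $g^Td<0$ and $g^Td_j>0$ for $j=0,1,2$. An example is $\|x-e_5\|^2-x_1-x_2+2x_3+2x_4$. The positive constants $c_i$ below depend only on $\xi$.

A change of $\eps$ changes each $p_i$ by a multiple of $e^Tx-1$. Hence $\mc K_k$ does not depend on $\eps$, and $v_k=f_k-\eps$, where $f_k\le0$ is the minimum of $L(F)$ on $\mc K_k$. The program in Step~2 does not depend on $\eps$ either. It suffices to show that, for all $k$, the mean $u$ of any of its optimizers satisfies
\begin{equation}\label{eq:k4}
F(u)\ge c_1k^{-4}.
\end{equation}

\emph{Orders with $f_k=0$.} Let $q$ be a univariate polynomial of degree at most $k$. Put $p(s)=(q(s^2)-q(0))/s$, and let $\|p\|_\infty$ be the maximum of $|p|$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $|p'|\le5k\|p\|_\infty$ on $[-\frac14,\frac14]$. Since $p(0)=0$, the maximum is attained where $|s|\ge1/(10k)$. As $p'(0)=q'(0)$, we obtain
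\[
|q'(0)|\le5k\max\big\{|q(t)-q(0)|/\sqrt t:\ (10k)^{-2}\le t\le\tfrac14\big\}.
\]
By the Hahn--Banach and Riesz theorems and the Cauchy--Schwarz inequality, there is a probability measure $\sigma$ on this interval such that, for all these $q$,
\[
q'(0)^2\le25k^2\int\frac{(q(t)-q(0))^2}{t}\,d\sigma\le50k^2\int\frac{q(t)^2}{t}\,d\sigma+O(k^4)\,q(0)^2.
\]
Let $\nu$ be the sum of the images of $t^{-1}\sigma$ under the three maps $t\mapsto e_5+td_j$. It is supported in $\Dt$ and has mass $O(k^2)$. For $q\in\re[x]$ of degree at most $k$,
\begin{equation}\label{eq:deriv}
(d^T\nabla q(e_5))^2\le150k^2\int q^2d\nu+O(k^4)\,q(e_5)^2.
\end{equation}
With $\zeta=c_2k^{-2}$ for a small $c_2$, define
\[
L'(p)=p(e_5)+\zeta\,d^T\nabla p(e_5)+400\,\zeta^2k^2\int(p-p(e_5))\,d\nu.
\]
It satisfies $e^Tx-1=0$. It also satisfies $F=0$, because $\nabla F(e_5)=0$. If $h$ is one of $x_1,\ldots,x_4$ and $1-\|x\|^2$, then $h(e_5)=0$ and $d^T\nabla h(e_5)\ge0$, so $L'(hq^2)\ge0$. If $h$ is $1$ or $x_5$, then $h\ge3/4$ on the support of $\nu$, and
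\[
L'(hq^2)\ge\big(1-\zeta-O(\zeta^2k^4)\big)q(e_5)^2+2\zeta\,q(e_5)\,d^T\nabla q(e_5)+300\,\zeta^2k^2\int q^2d\nu.
\]
The middle term is at least $-\frac12q(e_5)^2-2\zeta^2(d^T\nabla q(e_5))^2$. By \eqref{eq:deriv}, the right side is nonnegative when $c_2$ is small. Thus $L'\in\mc F_k(v_k)$. Again for small $c_2$,
\[
L'(\xi)-\xi(e_5)=\zeta\,g^Td+O(\zeta^2k^2)\le-c_3k^{-2}.
\]

The polynomial $\xi-\xi(e_5)-g^T(x-e_5)$ is a sum of squares. So the mean of an optimizer has $g^T(u-e_5)\le-c_3k^{-2}$. Suppose $u_1\le u_2$; the other case is symmetric. Then
\[
u-e_5=2u_1d+2(u_2-u_1)d_2+2u_4d_0+l(u)(e_3-e_5).
\]
The two middle terms have nonnegative inner product with $g$. Hence $u_1+|l(u)|\ge c_4k^{-2}$. Since $F(u)\ge u_1^2+l(u)^2$, we get \eqref{eq:k4}.

\emph{Orders with $f_k<0$.} There are finitely many of them, by \cite[Theorem~3.2]{NYZ}. By compactness, it is enough to show that no $L\in\mc M_k$ with $L(F)\le f_k$ has a mean $u$ with $F(u)=0$. Suppose one does. By symmetry, assume $u_1=0$ and $u_3=u_2+u_4$.

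If $k\ge2$, Lemma~\ref{lem:basic}(iv) gives $L(x_1^2)=0$. Then $L(x_1x_2)=0$ and $L(F)\ge0$, a contradiction.

Let $k=1$. The least eigenvalue of the matrix of $F$ is $-\lambda_0$, where $\lambda_0=(\sqrt{65}-7)/4>1/4$. It has a unit eigenvector $f$ of the form $(a,-a,b,-b,0)$. The linear conditions on $u$ imply $\|u\|^2\ge3/11$. The covariance matrix of $L$ has trace at most $1-\|u\|^2$, so $L(F)\ge-8\lambda_0/11$. On the other hand, put $u'=(1,1,3,3,3)/11$, and let $L'$ be the average of the evaluations at $u'\pm(1-\|u'\|^2)^{1/2}f$. Then $L'\in\mc M_1$ and
\[
L'(F)=(1-92\lambda_0)/121<-8\lambda_0/11.
\]
Also $L'(p_i)=\partial_iF(u')-2L'(F)>0$, and the cubic constraints are void. So $L'\in\mc K_1$ and $f_1<L(F)$, a contradiction.
\end{proof}

\subsection{Tensors of order at least four}

\begin{theorem}\label{thm:tensor}
Let $m\ge4$ and $\theta,\gamma\in(0,1)$. There is a dimension $n$, depending only on $\theta$ and $\gamma$, with the following property. For all sufficiently small $\eps>0$, there is a non-copositive $\mA\in\mathtt S^m(\re^n)$ such that:
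\begin{itemize}
\item[(i)] the margin of $\mA$ is at least $\eps$;
\item[(ii)] $v_k=v^*$ for all $k\ge\lceil m/2\rceil$;
\item[(iii)] $\Prob\big(k^*(\mA,\xi)>\eps^{-\theta}\big)\ge1-\gamma$ for Gaussian $\xi$.
\end{itemize}
\end{theorem}

We first describe the mechanism. Let $T_d$ and $U_d$ be the Chebyshev polynomials of the first and second kinds. The constraints $y\ge\delta>0$ and $y(1-\tau^2)\ge0$ force $|\tau|\le1$. A relaxation whose multipliers are squares of polynomials of degree $d$ still allows $\tau$ to sit at $t>1$, at the price $L(y)\approx\delta T_d(t)^2$. We add a Boolean variable $b$ in such a way that a little mass on $b=1$ lowers $d$ by one. The saving exceeds the cost, so optimizers always use this mass. The tensor contains the term $b(1-b)$, which is then of size $L(b)$ at the mean.

\subsubsection*{The construction}
Choose positive integers $J,H$ with $J/(J+160)>\theta$ and $J(7/8)^H<\gamma$. Put $G=JH$, $n=11G+2$ and $R=\lfloor\eps^{-1/(J+160)}\rfloor$. For small $\eps$, the number $R$ is large and $R^J\ge\eps^{-\theta}$. Set
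\[
\beta=R^{-3},\quad\lambda=R^8,\quad M=R^{12},\quad\kappa=R^{-13},\quad\omega=R^{-43},\quad\eta=R^{-J-90},
\]
and $\delta_j=\kappa R^{-4}\exp(-R^{j-1})$ for $1\le j\le J$.

There are $G$ blocks of variables, $H$ of them at each \emph{level} $j=1,\ldots,J$. A block of level $j$ has seven variables $(\tau,\tau_2,\tau_3,y,b,z,s)$. They are subject to the equations
\begin{equation}\label{eq:eqs}
\begin{gathered}
\tau_2=\tau^2,\qquad\tau_3=\tau\tau_2,\qquad\tau_2^2=\tau\tau_3,\qquad b^2=b,\\
z=(y+\lambda b)(1-\tau_2),\qquad\tau^2+\tau_2^2+\tau_3^2+y^2+b^2+z^2+s^2=M^2,
\end{gathered}
\end{equation}
and to the inequalities
\begin{equation}\label{eq:ineqs}
y\ge0,\qquad b\ge0,\qquad1-b\ge0,\qquad z\ge0,\qquad y+\lambda b-\delta_j\ge0.
\end{equation}
Let $w\in\re^{7G}$ list all the variables. Let $\mc W_k$ be the set of functionals of order $k$ in $w$ that satisfy \eqref{eq:eqs} and \eqref{eq:ineqs} for all blocks.

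Define an injective affine map $\Phi:\re^{7G}\to\re^n$ as follows. Each block contributes the eleven coordinates
\begin{gather*}
\omega b,\quad\omega(1-b),\quad\omega y,\quad\omega(M-y),\quad\omega\kappa(M-\tau),\quad\omega\kappa(M+\tau),\\
\eta z,\quad\eta(y+\lambda b-\delta_j),\quad\eta(M+\tau_2),\quad\eta(M+\tau_3),\quad\eta(M+s).
\end{gather*}
The next coordinate is $1/2$, and the last is determined by $e^T\Phi=1$. On the ball $\Omega=\{\|w\|\le M\sqrt G\}$ we have $\Phi=x^\circ+O(\omega M)$, where $x^\circ=(0,\ldots,0,\frac12,\frac12)$.

Choose linear forms that cut out the image of $\Phi$ within $\{e^Tx=1\}$, and multiply each by $e^Tx$. For each equation in \eqref{eq:eqs}, choose a quadratic form in $x$ whose composition with $\Phi$ is the difference of its two sides. Call all these quadratic forms $c_1,c_2,\ldots$, and scale them by positive constants so that $\sum_lc_l^2\le1/2$ on $\Dt$. With $x',x''$ denoting the first two coordinates of a block, put
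\[
F=\sum_{\text{blocks}}x'x''(x'+x'')\,e^Tx+\sum_lc_l^2,\qquad
\mA=\big(F-\eps(e^Tx)^4\big)(e^Tx)^{m-4}.
\]

\begin{lemma}\label{lem:embed}
Let $R$ be large and $k\ge m/2$. Then $\|\mA\|\le1$ and $v_k=v^*=-\eps$. The set $\mc F_k(v_k)$ consists of the functionals $p\mapsto L(p\circ\Phi)$ with $L\in\mc W_k$. For every block, the mean $u$ of such a functional satisfies
\begin{equation}\label{eq:mean}
\mA(u)\ge\omega^3L(b)(1-L(b))-\eps.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le F\le1$ on $\Dt$. The point with all blocks equal to $(0,0,0,1,0,1,\sqrt{M^2-2})$ is mapped by $\Phi$ to a zero of $F$ in $\Dt$. So $v^*=-\eps$ and $\|\mA\|\le1$. For $\hat L\in\mc M_k$,
\[
\hat L(\mA)+\eps=\sum_{\text{blocks}}\hat L(x'x''^2+x''x'^2)+\sum_l\hat L(c_l^2),
\]
and all terms are nonnegative. Hence $v_k=-\eps$.

If $\hat L\in\mc F_k(v_k)$, all these terms vanish. The factors $e^Tx$ can be dropped under $\hat L$. By Lemma~\ref{lem:basic}(ii), $\hat L$ satisfies the linear equations of the image of $\Phi$, and all equations $c_l=0$. So it comes from a member of $\mc W_k$.

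Conversely, let $L\in\mc W_k$. It satisfies $F\circ\Phi=0$. As in \eqref{eq:lin}, it satisfies $M\pm w_i\ge0$ for every variable $w_i$. Each coordinate of $\Phi$ is a nonnegative combination of $1$, these functions and those in \eqref{eq:ineqs}. Finally, write $\Phi(w)=\bar x+Bw$, where $\|\bar x\|^2=\frac12+o(1)$ and $\|B\|=O(\omega)$. Since $\|\Phi(w)\|^2\le\frac54\|\bar x\|^2+5\|Bw\|^2$, the quadratic polynomial
\[
1-\|\Phi(w)\|^2+\frac{\|w\|^2-GM^2}{4GM^2}
\]
is nonnegative everywhere, hence a sum of squares. So $L$ satisfies $1-\|\Phi\|^2\ge0$, and it gives a member of $\mc F_k(v_k)$. Inequality \eqref{eq:mean} follows by keeping one term of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Items (i) and (ii) follow from Lemma~\ref{lem:embed}. For a block, let $g_1,\ldots,g_6$ be the partial derivatives of $\xi$ at $x^\circ$ with respect to its first six coordinates. Call the block \emph{good} if $g_1>g_2$, $g_3>g_4$ and $g_5>g_6$. These derivatives involve disjoint sets of coefficients of $\xi$. So the blocks are good independently, each with probability $1/8$. The event that every level has a good block does not depend on $\eps$, and its probability exceeds $1-\gamma$.

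Fix $\xi$ in this event. We show that $k^*(\mA,\xi)>R^J$ for all small $\eps$. Item (iii) then follows from Fatou's lemma. From now on, implied constants may depend on $\xi,m,J,H$, but not on $R$ or $k$.

Let $m/2\le k\le R^J$. Choose $j\le J$ with $R^{j-1}\le k\le R^j$, and fix a good block of level $j$. The names of variables now refer to this block. Put
\[
d=3(k-1),\quad\delta=\delta_j,\quad P=\delta T_d^2,\quad
a=\frac{g_5-g_6}{g_3-g_4},\quad a'=\frac{g_1-g_2}{g_3-g_4},\quad\rho=a\kappa.
\]
Note that $k\le d\le3k$ and $a,a'>0$.

\smallskip
\emph{(a) A tangent point.} We have $P'(\cosh\alpha)=\delta d\sinh(2d\alpha)/\sinh\alpha$, and
\[
\exp((2d-1)\alpha)\le\frac{\sinh(2d\alpha)}{\sinh\alpha}\le2d\exp(2d\alpha).
\]
So $P'(\cosh\alpha)/\delta$ is at most $18R^{2j}\exp(R^{j-1}/2)$ at $\alpha=1/(12R)$, and at least $R^{k+3}$ at $\alpha=\log R$. For large $R$, the number $\rho/\delta=aR^4\exp(R^{j-1})$ lies between these bounds. Hence $P'(t)=\rho$ for some $t=\cosh\alpha$ with $1/(12R)\le\alpha\le\log R$. Put $P_0=P(t)$. Since $P_0=\rho\sinh\alpha\coth(d\alpha)/(2d)$,
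\begin{equation}\label{eq:t}
1+\beta\le t\le R,\qquad\frac{a}{72R^{14}k}\le P_0\le aR^{-12}.
\end{equation}
For all real $\tau$,
\begin{equation}\label{eq:tangent}
P(\tau)\ge P_0+\rho(\tau-t),\qquad P(\tau)\ge2\rho\max(\tau-t,0).
\end{equation}
Indeed, $P$ is convex to the right of its largest zero, and to the left of that zero the tangent line is negative. This gives the first inequality. For $\tau\ge t$, the convexity of $T_d$ gives $P(\tau)\ge P_0(1+\rho(\tau-t)/(2P_0))^2\ge2\rho(\tau-t)$.

\smallskip
\emph{(b) An inequality for all $L\in\mc W_k$.} A univariate polynomial $\phi$ of degree at most $3l$ equals $\tilde\phi(\tau,\tau^2,\tau^3)$ for some $\tilde\phi$ of degree at most $l$. The first three equations of \eqref{eq:eqs}, once homogenized, generate the ideal of the twisted cubic. So two choices of $\tilde\phi$ differ by a combination of these equations with multipliers of degree at most $l-2$. Thus $\phi\mapsto L(\tilde\phi(\tau,\tau_2,\tau_3))$ is well defined for $\deg\phi\le6k$. It is nonnegative on $(M\pm\tau)\phi^2$ for $\deg\phi\le d$. Hence, up to degree $2d+1$, it is given by a probability measure $\mu_\tau$ on $[-M,M]$. In particular, $\mu_\tau$ is a marginal of $\tau$.

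Put $Y=y+\lambda b$. The identity $T_d^2+(1-\tau^2)U_{d-1}^2=1$ gives
\[
L(Y-\delta\tilde T_d^{\,2})=L\big((Y-\delta)\tilde T_d^{\,2}\big)+L\big(z\,\tilde U_{d-1}^{\,2}\big)\ge0,
\]
because $\tilde T_d$ and $\tilde U_{d-1}$ have degree at most $k-1$. So $L(Y)\ge\int P\,d\mu_\tau$. Define $X(L)=L(Y)-\rho(L(\tau)-t)$. By \eqref{eq:tangent}, $\rho\int\max(\tau-t,0)\,d\mu_\tau\le L(Y)/2$, and
\begin{equation}\label{eq:X}
X(L)\ge P_0,\qquad L(Y)\le2X(L),\qquad\rho\int|\tau-t|\,d\mu_\tau\le X(L).
\end{equation}

\smallskip
\emph{(c) The objective.} Put $\ell=y-\rho(\tau-t)+a'b$. Let $\Phi_0$ be the map $\Phi$ with $\eta$ replaced by $0$. Let $\xi_0$ be $\xi\circ\Phi_0$ with $(\tau,y,b)$ set to $(t,0,0)$. It involves only the other blocks. The mean value theorem gives
\[
\xi\circ\Phi=\xi_0+\omega(g_3-g_4)(\ell+E_1+E_2).
\]
Here $E_1,E_2$ are polynomials of degree at most $m$, the term $E_2$ accounts for $\xi\circ\Phi-\xi\circ\Phi_0$, and on $\Omega$
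\begin{align*}
|E_1|&\le O(\omega M)\,(\rho|\tau-t|+|y|+|b|)=O(R^{-19}),\\
|E_2|&=O(\eta\lambda M/\omega)=O(R^{-J-27}).
\end{align*}
Put $E=E_1+E_2$. In the variables $w/(M\sqrt G)$, every $L\in\mc W_k$ satisfies the unit ball constraint. In these variables the norm $\|\cdot\|_1$ is equivalent, in degree at most $m$, to the maximum norm on $\Omega$. So $L(E)=O(R^{-19})$. For a finer estimate, apply Lemma~\ref{lem:round} with the marginal $\mu_\tau$ and with marginals of $y$ and $b$ on the nonnegative axis. Together with \eqref{eq:X}, it gives
\[
|L(E_1)|\le O(\omega M)X(L)+O(R^{-19}k^{-1}\log k).
\]
By \eqref{eq:t} and $k\le R^J$, we conclude that
\begin{equation}\label{eq:E}
|L(E)|\le O(R^{-31})X(L)+O(R^{-4})P_0\qquad(L\in\mc W_k).
\end{equation}

\smallskip
\emph{(d) A competitor with mass on $b=1$.} Let $t_i=\cos(i\pi/(d-1))$ for $0\le i\le d-1$. Let $l_i$ be the values at $t$ of the Lagrange basis polynomials for these nodes. Their signs alternate, so
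\[
\sum_i|l_i|=T_{d-1}(t)\le T_d(t)/t.
\]
Let $\sigma$ be the arcsine probability measure on $[-1,1]$. Suppose that $q_0,q_1$ have degree at most $d$ and the same coefficient of $\tau^d$. Then they have the same coefficient $c$ of $T_d$ in the Chebyshev basis, and $c^2\le2\int q_1^2d\sigma$. Interpolation of $q_0-cT_d$ gives
\[
|q_0(t)|\le\sum_i|l_i|\,|q_0(t_i)|+2|c|\,T_d(t).
\]
Squaring and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:buy}
\delta q_0(t)^2\le\Big(1+\frac\beta2\Big)\delta T_{d-1}(t)\sum_i|l_i|\,q_0(t_i)^2+\frac{17P_0}{\beta}\int q_1^2d\sigma.
\end{equation}

Define a probability measure $\mu$ on the variables of the block. The pair $(\tau,b)$ has
\begin{itemize}
\item mass $(1+\beta)\,\delta T_{d-1}(t)\,|l_i|/(t-t_i)$ at each point $(t_i,0)$;
\item the measure $20P_0(\beta\lambda)^{-1}\sigma$ on $[-1,1]\times\{1\}$;
\item all the remaining mass at $(t,0)$.
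\end{itemize}
The first two parts have total mass $O(P_0/\beta)=o(1)$. Set $y=t-\tau$, and determine $\tau_2,\tau_3,z,s^2$ from \eqref{eq:eqs}. The variables other than $s$ are $O(R^8)$, so $s^2=M^2(1-O(R^{-8}))$. Give $s$ an independent uniform sign.

All constraints of the block hold on the support of $\mu$, except that $h=Y-\delta$ equals $-\delta$ where $(\tau,b)=(t,0)$. We claim that $\int hq^2d\mu\ge0$ for $\deg q\le k-1$.

Suppose first that $q$ does not involve $s$. On the support of $\mu$, the other six variables are
\[
\tau,\quad\tau^2,\quad\tau^3,\quad t-\tau,\quad b,\quad(t-\tau+\lambda b)(1-\tau^2).
\]
Each has degree at most three in $\tau$, and its coefficient of $\tau^3$ does not depend on $b$. So for $b=0,1$, the polynomial $q$ restricts to polynomials $q_0,q_1$ as in \eqref{eq:buy}. We have $h\ge(1-\delta/\beta)(t-t_i)$ at $(t_i,0)$, and $h\ge\lambda$ where $b=1$. Since $\delta/\beta\le R^{-14}$, inequality \eqref{eq:buy} yields
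\[
\int_{h>0}hq^2d\mu\ge\Big(1+\frac\beta3\Big)\delta q_0(t)^2\ge\Big(1+\frac\beta3\Big)\int_{h<0}|h|q^2d\mu.
\]
This gives $\int hq^2d\mu\ge0$. It also gives $\int hs^2q^2d\mu\ge0$, because $s^2$ varies only by a factor $1+O(R^{-8})$. A general $q$ agrees on the support with $q'+sq''$, where $q',q''$ have degree at most $k-1$ and do not involve $s$. The cross term integrates to zero, and the claim follows.

The first part of $\mu$ contributes $(1+\beta)\delta T_{d-1}(t)^2\le P_0/(1+\beta)$ to $\int y\,d\mu$. The second part has mass $20R^{-5}P_0$, and $y\le R+1$ on it. Therefore
\begin{equation}\label{eq:cost}
\int\ell\,d\mu=(1+\rho)\int y\,d\mu+a'\int b\,d\mu\le\big(1-\beta+O(R^{-4})\big)P_0.
\end{equation}

\smallskip
\emph{(e) Comparison.} Let $L\in\mc W_k$ minimize $L(\xi\circ\Phi)$. Define $L'$ by integrating the variables of our block against $\mu$ and then applying $L$ to the other blocks. It satisfies all the equations. If $h$ is $1$ or one of the functions in \eqref{eq:ineqs}, for any block, then $q\mapsto L'(hq^2)$ is a restriction of a tensor product of two positive semidefinite forms. Hence $L'\in\mc W_k$. Also $L'(\xi_0)=L(\xi_0)$ and $X(L')=O(P_0/\beta)$. Optimality, \eqref{eq:E} and \eqref{eq:cost} give
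\begin{equation}\label{eq:opt}
L(\ell+E)\le L'(\ell+E)\le\big(1-\beta+O(R^{-4})\big)P_0.
\end{equation}
On the other hand, $L(\ell)\ge X(L)-\lambda L(b)$. By \eqref{eq:X} and \eqref{eq:E},
\[
L(\ell+E)\ge\big(1-O(R^{-4})\big)P_0-\lambda L(b).
\]
Since $\beta=R^{-3}$, it follows for large $R$ that
\[
L(b)\ge\frac{\beta P_0}{2\lambda}\ge\frac{a}{144R^{25}k}\ge R^{-J-26}.
\]
We also have $L(\ell+E)\ge a'L(b)-\rho M-O(R^{-19})$. So \eqref{eq:opt} implies $L(b)=O(1/R)$, and $L(b)\le1/2$ for large $R$. By \eqref{eq:mean},
\[
\mA(u)\ge\tfrac12R^{-J-155}-\eps>0,
\]
because $\eps\le R^{-J-160}$. Thus Algorithm~\ref{alg} does not stop at any order $k\le R^J$.
\end{proof}

\section{Conclusions and discussions}

For fixed $m$ and $n$ and a Gaussian objective, Algorithm~\ref{alg} refutes a tensor of margin $\eps$ by order $O(\eps^{-1}\log^7(2/\eps))$, with any fixed probability below one. For each $m\ge4$, no exponent smaller than one works in all dimensions.

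\subsection*{Stronger lower bounds in Step~1}
The tensors of Theorem~\ref{thm:tensor} have $v_k=v^*$ at the lowest order. The proof of Lemma~\ref{lem:embed} shows that this holds even without the multiplier constraints. So replacing $v_k$ by better lower bounds cannot improve the exponent. Steps~2 and~3 would have to be changed.

\subsection*{Comparison with a grid search}
The lower bound is a property of the algorithm, and other methods can do better. Round a minimizer, within the smallest face of $\Dt$ containing it, to a point with denominator $r$. The gradient along that face vanishes at the minimizer, so the value rises by $O(\|\mA\|r^{-2})$. For fixed $m$ and $n$, a refuting point therefore lies on a grid with denominator $O(\eps^{-1/2})$.

\subsection*{Open questions}
We have not determined the best exponent for an individual pair $(m,n)$. For $5\times5$ matrices it lies between $1/4$ and $1$, if the order must suffice with probability arbitrarily close to one. The construction of Theorem~\ref{thm:tensor} uses squares of quadratic forms, so it does not cover $m=2,3$. It also uses parameters of very different sizes, and we make no claim about its behaviour in floating point arithmetic. Finally, we do not know whether the logarithms in Theorem~\ref{thm:upper} are necessary.

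\end{document}
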